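# A short proof of the 0.439 rule for randomized Metropolis-coupled MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the asymptotically optimal swap acceptance rate of randomized Metropolis-coupled MCMC is 0.439. The setting is a stationary chain with an iid product target and half-normal inverse temperature spacings, and the criterion is the expected squared jumping distance. We assume that the tempered marginal is normalizable and that the log density has finite, positive variance under it. The only probabilistic limit theorem needed is the central limit theorem for one iid sequence. When proposals beyond inverse temperature 1 are rejected, the proof also shows that the finite-dimensional optimal scalings converge.

## 1 Algorithm

Let $f$ be a probability density on $\mathbb R$, and let the target be $f_d(x)=\prod_{i=1}^d f(x_i)$. Metropolis-coupled MCMC ($MC^3$) runs parallel chains with densities proportional to $f_d^{\beta_j}$, for several inverse temperatures $\beta_j\le 1$. It alternates between two moves.

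- **Update.** Each chain makes a move that preserves its own density.
- **Swap.** The states $x$ and $y$ at neighbouring inverse temperatures $\beta$ and $\beta+\lambda$ are exchanged with probability
$$\min\left(1,\frac{f_d^{\beta}(y)\,f_d^{\beta+\lambda}(x)}{f_d^{\beta}(x)\,f_d^{\beta+\lambda}(y)}\right).$$

Atchadé et al. (2011) [2] showed that the best deterministic spacing $\lambda$ gives a limiting acceptance rate of 0.234. The source paper [1] takes instead
$$\lambda=\frac{l|Z|}{\sqrt d},\qquad Z\sim N(0,1),$$
so that $\lambda\sim TN_{>0}(0,l^2/d)$. The resulting algorithm is called $RMC^3$ when the updates are random walk Metropolis moves, and $RTMC^3$ when they are the additive TMCMC moves of Dutta and Bhattacharya (2014) [3].

As in [1], we work at stationarity: given $\lambda$, the two states are independent and follow their tempered laws. The choice of update then plays no role, so one argument covers both algorithms. We reject proposals with $\beta+\lambda>1$. This event is treated as negligible in [1], and we return to it after the proof.

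Let $\beta^\star=\beta+\lambda$ if the swap is accepted, and $\beta^\star=\beta$ otherwise. The expected squared jumping distance and the expected acceptance rate are
$$ESJD_d(l)=E(\beta^\star-\beta)^2,\qquad A_d(l)=P(\text{the swap is accepted}).$$

The earlier arguments that we know of study the logarithm of the acceptance ratio under a law that changes with $d$. In [1], following [2], this is done by expanding characteristic functions at two temperatures and differentiating the mean log density in $\beta$. The final optimization is then quoted from Dey and Bhattacharya (2013) [4]. For general Metropolis–Hastings algorithms, Vogrinc and Kendall (2021) [5] and Dobson et al. (2026) [6] combine a relation between the mean and variance of the log ratio with a central limit theorem for triangular arrays. Grazzi et al. (2026) [7] transfer a known scaling limit to randomized step sizes under a uniform integrability hypothesis.

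Here we work under the single fixed law proportional to $f^\beta$, where the acceptance rate is the expected minimum of two independent likelihood ratios $L$ and $L'$. The inequality $\min(L,L')\le\sqrt{LL'}$ then justifies every passage to the limit. No triangular array, characteristic function or derivative in $\beta$ appears, and the optimization reduces to one trigonometric equation.

The individual ingredients are classical. Predescu et al. (2004) [8] rewrite the swap rate at a common temperature, in their case the midpoint, and the first bound in Eq 4 below also follows from their formula. The expected minimum of two weights is the familiar acceptance rate of an independence sampler. The lognormal limit of a likelihood ratio is an instance of Le Cam's local asymptotic normality; see van der Vaart (1998) [9]. The arctangent formula for the acceptance rate is the one known for the one-dimensional Gaussian random walk; see Gelman et al. (1996) [10]. Our contribution is to combine these into a short complete proof. None of the cited results is assumed below.

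Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Let $m$ and $\eta^2=\eta^2(\beta)$ be the mean and variance of $\log f$ under the density proportional to $f^\beta$.

**Theorem 1** *Let $\beta\in(0,1)$, and suppose that $\int f^\beta<\infty$ and $0<\eta^2<\infty$. For the stationary $RMC^3$ or $RTMC^3$ swap described above, the following hold.*

*(a) As $d\to\infty$, $d\cdot ESJD_d(l)\to 2D(l)$ uniformly in $l>0$, where*
$$D(l)=\int_{\mathbb R} l^2z^2\,\Phi\left(-\frac{l|z|\eta}{\sqrt2}\right)\phi(z)\,dz .$$

*(b) The function $D$ has the unique maximizer $l_{opt}=\sqrt2\cot(\theta_*)/\eta$, where $\theta_*$ is the unique solution in $(0,\pi/2)$ of*
$$\theta=\sin\theta\cos\theta\,(1+\sin^2\theta).$$

*(c) Each $ESJD_d$ attains its maximum, and every sequence of maximizers converges to $l_{opt}$. Whenever $l_d\to l_{opt}$,*
$$A_d(l_d)\to \frac{2\theta_*}{\pi}=0.439\quad\text{(to three decimals)}.$$
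*This is almost twice the rate 0.234 at the optimum of the limiting ESJD of $MC^3$.*

This contains Theorem 1 of [1]. The assumptions on $f$, which are implicit there, are those needed for the statement to make sense. In particular, if $\eta=0$ then $D(l)=l^2/2$ has no maximizer.

## 2 Proof of the main theorem

Put $b=1-\beta$ and $W=\log f(\xi)-m$, where $\xi$ has density proportional to $f^\beta$. Then $EW=0$, $EW^2=\eta^2$ and $Ee^{bW}=e^{-bm}/\int f^\beta<\infty$. For $0<s\le b$ we have
$$e^{sW}\le 1+e^{bW},\qquad 0\le\frac{e^{sW}-1-sW}{s^2}\le W^2+\frac{e^{bW}}{b^2}.$$
The last inequality follows from Taylor's formula when $W\le0$. When $W>0$, the quotient increases with $s$, so it is at most its value at $s=b$. By dominated convergence, $K(s)=\log Ee^{sW}$ is finite and continuous on $[0,b]$, and
$$K(s)=\tfrac12\eta^2s^2+o(s^2)\qquad\text{as } s\downarrow0. \tag{1}$$

**The acceptance rate for a given spacing.** For $t>0$, let $a_d(t)$ be the acceptance probability given $\lambda=t/\sqrt d$. It is zero if $\lambda>b$. Otherwise, let $p$ and $q$ be the normalized versions of $f_d^\beta$ and $f_d^{\beta+\lambda}$. Under $p$, the ratio $q/p$ has mean 1 and is distributed as
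$$L_d=\exp\left(\frac{t}{\sqrt d}\sum_{i=1}^dW_i-dK\Big(\frac t{\sqrt d}\Big)\right),$$
where the $W_i$ are iid copies of $W$. With primes denoting independent copies, the swap rule gives
$$a_d(t)=\iint\min\{p(x)q(y),\,p(y)q(x)\}\,dx\,dy=E\min(L_d,L_d'). \tag{2}$$

Fix $t$. By the central limit theorem and **Eq 1**, $L_d$ converges in distribution to $L=\exp(t\eta G-t^2\eta^2/2)$, where $G\sim N(0,1)$. The minima in **Eq 2** are uniformly integrable, because
$$E\big[\min(L_d,L_d')^2\big]\le E[L_dL_d']=1.$$
Their means therefore converge to $E\min(L,L')$. Weighting by $L$ shifts the mean of $G$ to $t\eta$, so
$$a_d(t)\to 2E\big[L\,\mathbf 1_{\{G<G'\}}\big]=2P(G+t\eta<G')=2\Phi\left(-\frac{t\eta}{\sqrt2}\right)=:a(t). \tag{3}$$

**Averaging over the spacing.** The ratio $[K(\lambda)-2K(\lambda/2)]/\lambda^2$ is continuous on $(0,b]$. It is positive there because $e^{\lambda W/2}$ has positive variance, and it tends to $\eta^2/4$ as $\lambda\downarrow0$ by **Eq 1**. Hence it is at least some constant $c>0$. For $\lambda=t/\sqrt d\le b$, it follows that
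$$a_d(t)\le E\sqrt{L_dL_d'}=e^{-d[K(\lambda)-2K(\lambda/2)]}\le e^{-ct^2}. \tag{4}$$
The bound $a_d(t)\le e^{-ct^2}$ is trivial when $\lambda>b$. Dominated convergence now gives
$$\epsilon_d:=\int_0^\infty(1+t)\,|a_d(t)-a(t)|\,dt\to0 .$$

Let $T=l|Z|$. By definition,
$$d\cdot ESJD_d(l)=E[T^2a_d(T)],\qquad 2D(l)=E[T^2a(T)],\qquad A_d(l)=E\,a_d(T).$$
Put $A(l)=E\,a(T)$. The density of $T$ is $(2/l)\phi(t/l)$ for $t>0$, which is at most $\min(1/t,1/l)$. Therefore
$$|d\cdot ESJD_d(l)-2D(l)|\le\epsilon_d,\qquad |A_d(l)-A(l)|\le\epsilon_d/l. \tag{5}$$
This proves (a).

**The optimal scaling.** Define $\theta\in(0,\pi/2)$ by $\cot\theta=l\eta/\sqrt2$. Let $V\sim N(0,1)$ be independent of $Z$, and write $(|V|,|Z|)=R(\cos\Theta,\sin\Theta)$. Then $\Theta$ is uniform on $(0,\pi/2)$ and independent of $R$, and $ER^2=2$. By **Eq 3**, $a(T)$ is the conditional probability, given $Z$, of the event
$$\{|V|>|Z|\cot\theta\}=\{\Theta<\theta\}.$$
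Consequently,
$$A(l)=\frac{2\theta}{\pi},\qquad D(l)=\frac{l^2}{2}E\big[R^2\sin^2\Theta\,\mathbf 1_{\{\Theta<\theta\}}\big]=\frac{2\cot^2\theta}{\pi\eta^2}\,(\theta-\sin\theta\cos\theta). \tag{6}$$

Differentiating in $\theta$ gives
$$\frac{dD}{d\theta}=\frac{4\cos\theta}{\pi\eta^2\sin^3\theta}\,h(\theta),\qquad h(\theta)=\sin\theta\cos\theta\,(1+\sin^2\theta)-\theta .$$
Now $h(0)=0$, $h(\pi/2)=-\pi/2$ and $h'(\theta)=\sin^2\theta\,(1-4\sin^2\theta)$. So $h$ increases on $(0,\pi/6)$ and decreases on $(\pi/6,\pi/2)$. It has exactly one zero $\theta_*$ in $(0,\pi/2)$, where it changes sign from positive to negative. Since $\theta$ decreases with $l$, the function $D$ is strictly increasing on $(0,l_{opt}]$ and strictly decreasing on $[l_{opt},\infty)$. This proves (b).

Direct evaluation gives $h(0.689)>9\times10^{-5}$ and $h(0.690)<-10^{-4}$. Thus
$$0.4386<2\theta_*/\pi<0.4393.$$

For fixed $d$, the function $a_d$ is bounded and has bounded support. Hence $ESJD_d$ is continuous and tends to 0 as $l\to0$ and as $l\to\infty$, so it attains its maximum. By **Eq 5**, any maximizer $l_d$ satisfies $D(l_d)\ge D(l_{opt})-\epsilon_d$. The strict monotonicity of $D$ on either side of $l_{opt}$ forces $l_d\to l_{opt}$. Along any sequence with this limit, **Eq 5** and **Eq 6** give $A_d(l_d)\to2\theta_*/\pi$.

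Finally, consider $MC^3$ with spacing $t/\sqrt d$, and put $u=t\eta/\sqrt2$. By **Eq 3**, its rescaled ESJD tends to $t^2a(t)=4u^2\Phi(-u)/\eta^2$. The derivative in $u$ has the sign of $2\Phi(-u)-u\phi(u)$. This expression equals 1 at zero, tends to 0 at infinity and has derivative $(u^2-3)\phi(u)$, so it changes sign exactly once. Evaluation places the change in $(1.190,1.191)$, where $2\Phi(-u)=0.234$ to three decimals. This recovers the rate of [2] and completes the proof of (c). $\square$

The rule for $\beta+\lambda>1$ does not affect the limit. Any other rule on this event with $|\beta^\star-\beta|\le\lambda$ changes $d\cdot ESJD_d(l)$ by at most $E[T^2\mathbf 1_{\{T>b\sqrt d\}}]$, and changes $A_d(l)$ by at most $P(T>b\sqrt d)$. Both quantities tend to 0 uniformly for bounded $l$. Under such a rule the limits of the ESJD and of the acceptance rate are therefore the same, and maximizers over any bounded interval containing $l_{opt}$ still converge to $l_{opt}$.

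Numerically, $l_{opt}\approx1.716/\eta$. The value $2.426/\eta$ printed in the proof in [1] is $2\cot(\theta_*)/\eta$, which is the maximizer when the $\sqrt2$ in $D$ is replaced by 2. This rescaling affects neither the statement of the theorem in [1] nor the optimal rate 0.439.

## References

[1] The source paper: manuscript on the $RMC^3$ and $RTMC^3$ algorithms, Theorem 1. The result is attributed to Dey in Dey, K.K. and Bhattacharya, S. (2019), "A brief review of optimal scaling of the main MCMC approaches and optimal scaling of additive TMCMC under non-regular cases", *Braz. J. Probab. Stat.*, 33, 222–266.

[2] Atchadé, Y.F., Roberts, G.O. and Rosenthal, J.S. (2011), "Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo", *Stat. Comput.*, 21, 555–568.

[3] Dutta, S. and Bhattacharya, S. (2014), "Markov chain Monte Carlo based on deterministic transformations", *Stat. Methodol.*, 16, 100–116.

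[4] Dey, K.K. and Bhattacharya, S. (2013), "A brief tutorial on transformation based Markov chain Monte Carlo and optimal scaling of the additive transformation", arXiv:1307.1446.

[5] Vogrinc, J. and Kendall, W.S. (2021), "Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities", *Ann. Appl. Probab.*, 31, 972–1019.

[6] Dobson, P., Sanz-Serna, J.M. and Zygalakis, K.C. (2026), "Optimal scaling of MCMC algorithms: the Hamiltonian approach", arXiv:2607.00586.

[7] Grazzi, S., Livingstone, S. and Riou-Durand, L. (2026), "On randomized step sizes in Metropolis–Hastings algorithms", arXiv:2601.19710.

[8] Predescu, C., Predescu, M. and Ciobanu, C.V. (2004), "The incomplete beta function law for parallel tempering sampling of classical canonical systems", *J. Chem. Phys.*, 120, 4119–4128.

[9] van der Vaart, A.W. (1998), *Asymptotic Statistics*, Cambridge University Press, Chapters 6–7.

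[10] Gelman, A., Roberts, G.O. and Gilks, W.R. (1996), "Efficient Metropolis jumping rules", *Bayesian Statistics 5*, 599–607.
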